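\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IE}{\mathrm{IE}}

\title{Private Release of Wide Marginals on Small Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the time needed to answer $k$-way marginal queries on a database $D\in(\bits^d)^n$ under differential privacy, when $n$ is only slightly larger than $\sqrt d$. For every $2\le k\le d$ we give a private online algorithm with running time
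\[
\poly\left(n,\ \min\left\{\exp\left(d^{1-\Omega(1/\log^{4/3}k)}\right),\ \exp\left(d\big/2^{\Omega(\log^{3/7}d)}\right)\right\}\right)
\]
per query. It answers any adaptively chosen sequence $\cQ$ of $k$-way marginals to within $\pm0.01$ as long as $n\gtrsim d^{0.51}\log|\cQ|$. For the same accuracy and database size, Chandrasekaran, Thaler, Ullman and Wan (ITCS '14) obtained the exponents $d^{1-\Omega(1/\sqrt k)}$ and $d/\log^{0.99}d$. We improve the dependence on $k$ in the first exponent from polynomial to nearly logarithmic. In the second, which covers marginals of every width, we save more than any power of $\log d$.

The earlier algorithm runs multiplicative weights over low-degree monomials, and its authors proved a lower bound for that representation. We run multiplicative weights over predictors that see the past queries and a short advice string. The analysis rests on a theorem about $K$ events whose dependence has limited range: if with constant probability none of them occurs, then the events that do occur form $O(1)$ clusters in expectation at scale $O(\log^{4/3}K)$. We also show that scale $\Omega(\log K)$ is necessary in this theorem.
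\end{abstract}

\section{Introduction}

Let $D\in(\bits^d)^n$ be a database that stores $d$ binary attributes for each of $n$ people. We would like to answer statistical questions about $D$ subject to \emph{differential privacy}~\cite{DMNS06}, so that the answers depend very little on any one record.

Among the most basic such questions are the \emph{marginals}. A $k$-way marginal names at most $k$ attributes and a value for each, and asks for the fraction of records that have all of these values. We call $k$ the width. The $d$-way marginals are all the conjunctions on $d$ variables.

Adding independent noise to the answers of a set $\cQ$ of queries requires about $|\cQ|^{1/2}$ records. The private multiplicative weights algorithm of Hardt and Rothblum~\cite{HR10} needs only about $\sqrt d\log|\cQ|$ records, which is nearly optimal for marginals~\cite{BUV14}, but it takes time exponential in $d$. Algorithms based on polynomial approximation~\cite{HRS12,TUV12} or convex relaxation~\cite{DNT15} are much faster. However, the number of records they need is a power of $d$ that grows with $k$.

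Chandrasekaran, Thaler, Ullman and Wan~\cite{CTUW14} asked how much time can be saved if the database size is kept close to optimal. With about $d^{0.51}\log|\cQ|$ records they achieved time
\begin{equation}\label{eq:old}
\poly\left(n,\ \min\left\{\exp\left(d^{1-\Omega(1/\sqrt k)}\right),\ \exp\left(d/\log^{0.99}d\right)\right\}\right)
\end{equation}
per query. They represent the database by a polynomial of low degree and low weight. They also proved that, for $k=o(\log d)$, the polynomials they need must have degree $d^{1-O(1/\sqrt k)}$. In this paper we use a different representation and improve both terms of~\eqref{eq:old}.

\subsection{Our Results}

Logarithms are to base $2$ unless written $\ln$.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that the following holds for all $2\le k\le d$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. Let
\[
\cT(d,k)=\min\left\{\exp\left(d^{1-c/\log^{4/3}k}\right),\ \exp\left(d\big/2^{c\log^{3/7}d}\right)\right\}.
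\]
There is an $(\eps,\delta)$-differentially private online algorithm that takes a database $D\in(\bits^d)^n$ and runs in time $\poly(n,\cT(d,k))$ per query. Given any adaptively chosen sequence $\cQ$ of at least two $k$-way marginals, with probability at least $0.99$ it answers all of them to within $\pm0.01$, provided that
\[
n\ge C\,d^{0.51}\log|\cQ|\,\log(1/\delta)/\eps .
\]
\end{theorem}

For example, when $k=\log^{10}d$ the exponent in~\eqref{eq:old} is $d/\log^{0.99}d$, and ours is $d^{1-\Omega(1/(\log\log d)^{4/3})}$. Table~\ref{tab} gives a comparison with earlier algorithms.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Reference & Time per Query & Database Size\\
\hline
Independent noise & $O(1)$ & $\widetilde O(d^{k/2})$\\
\cite{HR10,GRU12} & $2^{O(d)}$ & $\widetilde O(k\sqrt d)$\\
\cite{HRS12,TUV12} & $d^{O(\sqrt k)}$ & $d^{O(\sqrt k)}$\\
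\cite{DNT15} & $d^{O(k)}$ & $\widetilde O(d^{\lceil k/2\rceil/2})$\\
\cite{CTUW14} & $\exp(d^{1-\Omega(1/\sqrt k)})$ & $\widetilde O(kd^{0.51})$\\
\cite{CTUW14} & $\exp(O(d/\log^{0.99}d))$ & $kd^{0.5+o(1)}$\\
\hline
This paper & $\exp(d^{1-\Omega(1/\log^{4/3}k)})$ & $\widetilde O(kd^{0.51})$\\
This paper & $\exp(d/2^{\Omega(\log^{3/7}d)})$ & $\widetilde O(kd^{0.51})$\\
This paper & $\exp(O(d/2^{\log^{0.42}d}))$ & $kd^{0.5+o(1)}$\\
\hline
\end{tabular}
\caption{Answering all $k$-way marginals to within $\pm0.01$. We omit the privacy parameters, the dependence of the time on $n$, and factors depending only on $k$ in the first and fourth rows.}\label{tab}
\end{table}

Submitting every $k$-way marginal to the online algorithm gives an offline algorithm.

\begin{corollary}\label{cor:offline}
For suitable constants $c,C>0$, and $k,d,\eps,\delta$ as above, there is an $(\eps,\delta)$-differentially private algorithm that runs in time $\poly(n,d^k,\cT(d,k))$ and, with probability at least $0.99$, outputs all $k$-way marginals to within $\pm0.01$, provided that $n\ge Ckd^{0.51}\log(1/\delta)/\eps$.
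\end{corollary}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The exponent $0.51$ can be replaced by any constant larger than $1/2$. With $d^{0.5+o(1)}$ in place of $d^{0.51}$ we obtain time $\poly(n,\exp(d/2^{\log^{0.42}d}))$ for every $k$.
\item The constant $c$ is very small. The improvement over~\eqref{eq:old} is asymptotic in $k$, and we claim none for a small fixed width such as $k=3$.
\end{enumerate}

Theorem~\ref{thm:main} follows from an approximation theorem that does not involve privacy. A marginal can be encoded as a set $S\subseteq[u]$ and a record as a set $T\subseteq[u]$, where $u=2d$, so that the record contributes $f_T(S)=\one[S\cap T=\emptyset]$ to the answer. An \emph{expert} is a function that maps a finite sequence of sets to a number in $[-1,1]$. We think of this number as a prediction about the last set in the sequence. In the next theorem $G$ is, up to a logarithm, the factor gained in the exponent of the running time, and $W$ is the factor lost in the database size.

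\begin{theorem}\label{thm:experts}
For every $\alpha\in(0,1)$ there is a constant $C_1$ with the following property. Let $u,k,G\ge2$ be integers, and put $K=\min\{k,G\}$ and $W=G^{\lceil C_1\log^{4/3}K\rceil}$. Let $m$ be an integer with $uW\le m\le u^2$. Then there is a family $\Phi$ of experts such that
\begin{enumerate}[(i)]
\item $|\Phi|\le\exp(O(u\log u/G))$,
\item all the experts can be evaluated on any sequence of length at most $m$ in time $\exp(O(u\log u/G))$, and
\item for every $T\subseteq[u]$ and all sets $S_1,\dots,S_m\subseteq[u]$ of size at most $k$, there is a distribution $\xi$ on $\Phi$ with
\[
\sum_{t=1}^m\Big|\,W\cdot\E_{\varphi\sim\xi}\,\varphi(S_1,\dots,S_t)-f_T(S_t)\Big|\le\alpha m .
\]
\end{enumerate}
\end{theorem}

The exponent $4/3$ comes from a probabilistic statement, whose terms are defined in Section~\ref{sec:nbhd}. Informally, $V$ is a random subset of a set that carries a notion of distance. Its law is \emph{regular} if what happens within distance $r$ of a point is nearly independent of what happens within distance $s$ of $p$ other points, whenever those points are more than $r+ps$ away from the first. An \emph{$r$-leader} is an element of $V$ with no smaller element of $V$ within distance $r$.

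\begin{theorem}\label{thm:leaders}
For every $\alpha\in(0,1)$ there are constants $C_0$ and $\lambda_*$ with the following property. Let $K\ge2$, and let $\rho\ge C_0\log^{4/3}K$ be an integer. Let $\nu$ be a $(\rho,K^{-2})$-regular distribution on the subsets of a set of at most $K$ elements. If $\nu(\emptyset)\ge\alpha$, then the expected number of $\rho$-leaders is at most $\lambda_*$.
\end{theorem}

The exponent in this theorem cannot be taken below $1$.

\begin{theorem}\label{thm:lower}
For infinitely many $K$ there is a neighborhood system on $K$ elements and a distribution $\nu$ with $\nu(\emptyset)\ge1/2$ such that $\nu$ is $(\rho,0)$-regular for every $\rho$, and the expected number of $r$-leaders is at least $K^{1/(6r)}$ for every $r<(\log K)/6$.
\end{theorem}

\subsection{Techniques}

Like~\cite{CTUW14}, we reduce private release to online learning through the framework of Gupta, Roth and Ullman~\cite{GRU12}. A learner that makes at most $m$ mistakes gives a private algorithm for databases of size about $\sqrt m$, so we can afford $m\approx d^{1.02}$. To bound the mistakes of multiplicative weights, one does not need to approximate $f_T$ on every query. It is enough to approximate it on average over the $m$ queries on which mistakes were made. Furthermore, the features may depend on the earlier queries. Our features are the runs of a single algorithm on all advice strings of length about $d/G$. In the analysis we may choose the advice with hindsight, knowing $T$ and the whole sequence.

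With this much advice we first arrange that each query has at most $K$ elements, and that no element lies in too many queries. We then call two elements close if they have often appeared in the same query. Each element is close to few others, so a function of the neighborhoods of a constant number of elements is cheap to represent. Let $Z$ be the number of leaders of $S\cap T$. Then $Z$ is a sum of functions of single neighborhoods, and $Z=0$ exactly when $S\cap T=\emptyset$. If $Z$ has moments like those of a Poisson variable of bounded mean, then inclusion--exclusion truncated at \emph{constant} degree approximates $\one[Z=0]$.

Nothing is random so far, since $T$ is a fixed set. We therefore use the advice to compute, for each query $S$, a \emph{forecast}: a distribution that stands in for $S\cap T$. Suppose that many forecasts show a correlation between distant elements. If $T$ does not exhibit these correlations, we use the discrepancy to improve the forecasts. If it does, we reveal $T$ around a small random set of elements and let every element learn from what has been revealed. Distant elements rarely share a query, so what is learned carries over to the queries about which nothing was revealed. This again improves the forecasts. After $\poly(K)$ improvements most forecasts are regular, and they do not underestimate the error of our approximation by much.

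It remains to treat one regular forecast. If it gives the empty set small probability, we predict $0$. Otherwise Theorem~\ref{thm:leaders} bounds the mean of $Z$, and regularity bounds the higher moments. The difficulty in proving that theorem is that passing to $r$-leaders removes correlations at distance $r$ but can create new ones at distance $2r$. We show that, on average, doubling the radius lowers the expected number of leaders from $\lambda$ to less than $\lambda^{0.6}$. The argument combines a second moment bound with a packing bound for neighborhoods that are likely to be hit.

\subsection{Related Work}

\paragraph{Other Algorithms for Marginals.}
The closest work is~\cite{CTUW14}, and we know of no published improvement of~\eqref{eq:old} for worst-case error and general $k$. The algorithms of~\cite{HRS12,TUV12,DNT15} are faster than ours but need far more records when $k$ is large. Ghazi et al.~\cite{GGK26} obtain efficient algorithms for query sets whose incidence graph has small treewidth, whereas our queries are arbitrary. Diakonikolas, Kane and Ren~\cite{DKR25} solve the related problem of agnostically learning disjunctions with $2^{\widetilde O(d^{1/3})}$ time and samples. Their algorithm guesses wide examples that are disjoint from the target and discards their coordinates. Lemma~\ref{lem:reduce} uses an online form of this idea, which is also close to Schuler's width reduction for satisfiability~\cite{Sch05}.

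\paragraph{Relationship with Hardness Results.}
Under cryptographic assumptions, efficient private algorithms can neither answer many more than $n^2$ arbitrary counting queries~\cite{Ull13} nor produce synthetic data for $2$-way marginals~\cite{UV11}. Our algorithm uses the structure of marginals and does not produce synthetic data. The recently announced subexponential algorithms for 3-SAT~\cite{Ant26,Ope26} suggest another way to speed up private multiplicative weights. They are not known to save a fixed power in the exponent (see~\cite{Mol26}), and we do not use them.

\paragraph{Relationship with Results in Approximation Theory.}
Tradeoffs between the degree and weight of polynomials that approximate OR are proved in~\cite{STT12,CTUW14,BMTW19}. These lower bounds concern pointwise approximation by monomials, so they do not apply to Theorem~\ref{thm:experts}. The use of truncated inclusion--exclusion under limited independence goes back at least to Even et al.~\cite{EGLNV98}. Counting one representative of each cluster of dependent events is the standard ``declumping'' step in Poisson approximation~\cite{AGG89}. The example behind Theorem~\ref{thm:lower} iterates the simplest secret sharing scheme with reconstruction by OR; see~\cite{NS94,BIVW16}.

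\paragraph{Relationship with Results in Learning and Regularity.}
Experts that are indexed by advice and depend on the history were used by Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}. Improving a model until it passes a family of tests is the method of weak regularity~\cite{FK99,TTV09} and of outcome indistinguishability~\cite{DKRRY21}. Revealing a random set of variables is familiar from exhaustive sampling~\cite{AKK99,FLP16} and correlation rounding~\cite{BRS11,RT12}. Our contributions are an online version of these arguments for neighborhoods defined by the queries (Lemmas~\ref{lem:predict} and~\ref{lem:forecast}), and the bounds on the number of leaders.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:privacy} turns a family of experts into a private algorithm, using standard tools. Section~\ref{sec:upper} proves Theorems~\ref{thm:leaders}, \ref{thm:experts} and~\ref{thm:main}, in that order. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

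\section{Preliminaries}\label{sec:prelim}

\subsection{Differentially Private Sanitizers}

Two databases in $(\bits^d)^n$ are \emph{adjacent} if they agree in all rows but one.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(D)\in O]\le e^\eps\Pr[\mathcal A(D')\in O]+\delta$ for all adjacent $D,D'$ and all sets $O$ of outputs.
\end{definition}

An online algorithm must answer each query before it sees the next. It is private if the transcript of its interaction with any adversary satisfies the definition. It is \emph{$(\gamma,\beta)$-accurate} for $\ell$ queries if, for every database and every adversary that asks $\ell$ queries, with probability at least $1-\beta$ all answers have error at most $\gamma$.

\subsection{Marginals as Disjointness Queries}

Let $u=2d$ and identify $[u]$ with $[d]\times\bits$. Encode a row $x$ by the set $T(x)=\{(j,b):x_j\ne b\}$. Encode a marginal by the set $S$ of pairs $(j,b)$ for which it requires $x_j=b$. The row satisfies the marginal if and only if $S\cap T(x)=\emptyset$. So the answer on a database with rows $x^{(1)},\dots,x^{(n)}$ is
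\[
f_D(S)=\frac1n\sum_{i=1}^nf_{T(x^{(i)})}(S),\qquad\text{where } f_T(S)=\one[S\cap T=\emptyset].
\]
For a $k$-way marginal, $|S|\le k$.

\subsection{Low-Weight Approximation by Experts}

\begin{definition}
A family $\Phi$ of experts is an \emph{$(m,W,\alpha)$-approximation for width $k$} if it satisfies part (iii) of Theorem~\ref{thm:experts}.
\end{definition}

We will use the standard analysis of multiplicative weights three times.

\begin{fact}\label{fact:mw}
Let $\mu_1$ be a distribution with full support on a finite set $\Omega$. Let $g_1,\dots,g_N\colon\Omega\to[-1,1]$ and $0<\eta\le1/2$, and let $\mu_{t+1}$ be the distribution proportional to $\mu_t\cdot(1+\eta g_t)$. Then for every $x\in\Omega$,
\[
\ln\frac{\mu_{N+1}(x)}{\mu_1(x)}\ge\eta\sum_{t=1}^N\big(g_t(x)-\E_{\mu_t}g_t\big)-\eta^2N .
\]
In particular, if $\mu_1$ is uniform then $\sum_t(g_t(x)-\E_{\mu_t}g_t)\le(\ln|\Omega|)/\eta+\eta N$.
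\end{fact}

\begin{proof}
We have $\mu_{t+1}(x)/\mu_t(x)=(1+\eta g_t(x))/(1+\eta\E_{\mu_t}g_t)$, and $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$.
\end{proof}

\subsection{Neighborhood Systems and Leaders}\label{sec:nbhd}

Let $R$ be a finite set of integers. All radii in this paper are positive integers.

\begin{definition}[Neighborhood System]
A \emph{neighborhood system} on $R$ is a sequence $\sim_1,\sim_2,\dots$ of reflexive and symmetric relations on $R$ such that
\begin{enumerate}
\item $a\sim_rb$ implies $a\sim_{r+1}b$, and
\item $a\sim_rb$ and $a\sim_rb'$ together imply $b\sim_{2r}b'$.
\end{enumerate}
We write $N_r(a)=\{b:a\sim_rb\}$. A set is \emph{$r$-separated} if no two distinct elements of it are related by $\sim_r$.
\end{definition}

Let $V\subseteq R$ be drawn from a distribution $\nu$. A \emph{cube event on $X\subseteq R$} is an event of the form $\{V\cap X'=Y\}$, where $Y\subseteq X'\subseteq X$.

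\begin{definition}[Regularity]
Let $r,s,p$ be positive integers. A \emph{test of type $(r,s,p)$} consists of an element $a\in R$, a set $B\subseteq R\setminus N_{r+ps}(a)$ of size $p$, a cube event $E$ on $N_r(a)$, and a cube event $E'$ on $\bigcup_{b\in B}N_s(b)$. The distribution $\nu$ is \emph{$(\rho,\tau)$-regular} if
\[
\big|\Pr[E\cap E']-\Pr[E]\Pr[E']\big|\le\tau
\]
for every test whose type satisfies $r+ps\le\rho$.
\end{definition}

\begin{definition}[Leaders]
An element $a$ is an \emph{$r$-leader} of $V$ if $a\in V$ and $a$ is the smallest element of $V\cap N_r(a)$. We write $Y^r_a(V)$, or just $Y_a^r$, for the indicator of this event.
\end{definition}

We use the following properties without comment. The event $Y_a^r=1$ is a cube event on $N_r(a)$. The value $Y_a^r$ is nonincreasing in $r$. The $r$-leaders form an $r$-separated set, and this set is empty if and only if $V$ is empty.

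\section{From Experts to Private Data Release}\label{sec:privacy}

In this section we prove the following reduction. It is the reduction of~\cite[Section~3]{CTUW14}, with experts in place of monomials and average error in place of pointwise error.

\begin{theorem}\label{thm:reduction}
There is an absolute constant $C$ for which the following holds. Let $\gamma\in(0,1)$ be rational, let $W\ge1$ be an integer, and let $\Phi$ be an $(m,W,\gamma/2)$-approximation for width $k$ with $m\ge16W^2(\ln|\Phi|)/\gamma^2$. Let $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Then there is an $(\eps,\delta)$-differentially private online algorithm that is $(4\gamma,\beta)$-accurate for $\ell$ $k$-way marginals whenever
\begin{equation}\label{eq:n}
n\ge\frac{C\sqrt m\,\log(\ell/\beta)\log(4/\delta)}{\gamma\eps}.
\end{equation}
For fixed $\gamma$, its time per query is polynomial in $n$, $d$, $m$, $|\Phi|$ and the time to evaluate the experts.
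\end{theorem}

\subsection{Iterative Database Constructions}

An \emph{iterative database construction} (IDC) with tolerance $\gamma$ is a deterministic algorithm that keeps a data structure, from which it computes a prediction for any query $S$. A prediction is a \emph{mistake} if it differs from $f_D(S)$ by more than $\gamma$. After a mistake, the IDC receives a number within $\gamma/2$ of $f_D(S)$ and updates the data structure. It makes no other updates and has no other access to $D$. Its \emph{mistake bound} is the largest number of mistakes over all databases, query sequences and valid feedback.

\begin{theorem}[{\cite{RR10,HR10,GRU12}; see \cite[Theorem~3.3]{CTUW14}}]\label{thm:idc}
Suppose that a class of counting queries has an IDC with tolerance $\gamma$ and mistake bound less than $m$. Let $\eps\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Then there is an $(\eps,\delta)$-differentially private online algorithm that is $(4\gamma,\beta)$-accurate for $\ell$ queries from the class whenever~\eqref{eq:n} holds. It updates the IDC fewer than $m$ times, and its time per query is polynomial in the size of the database and the running time of the IDC.
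\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
The data structure consists of the queries $S_1,\dots,S_{t-1}$ on which mistakes have been made, and a distribution $\mu_t$ on $\Phi$. Initially $\mu_1$ is uniform. Put $\eta=\gamma/(4W)$.
\begin{enumerate}
\item On a query $S$, predict $W\cdot\E_{\varphi\sim\mu_t}\varphi(S_1,\dots,S_{t-1},S)$.
\item After a mistake, set $S_t=S$ and call the prediction $\hat f_t$. Let $y_t=1$ if the feedback exceeds $\hat f_t$, and $y_t=-1$ otherwise. Let $g_t(\varphi)=y_t\varphi(S_1,\dots,S_t)$, and let $\mu_{t+1}$ be proportional to $\mu_t\cdot(1+\eta g_t)$.
\end{enumerate}
Suppose that $m$ mistakes are made. Valid feedback lies on the same side of $\hat f_t$ as the true answer, so $y_t(f_D(S_t)-\hat f_t)>\gamma$ for every $t$. For each row of $D$ take the distribution that the approximation property provides for $S_1,\dots,S_m$, and let $\xi$ be the average of these distributions. By the triangle inequality,
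\[
\sum_{t=1}^m\big|W\,\E_{\varphi\sim\xi}\varphi(S_1,\dots,S_t)-f_D(S_t)\big|\le\gamma m/2 .
\]
Averaging Fact~\ref{fact:mw} over $\xi$ now gives
\[
\frac{\gamma m}{2W}<\sum_{t=1}^m\big(\E_\xi g_t-\E_{\mu_t}g_t\big)\le\frac{4W\ln|\Phi|}{\gamma}+\frac{\gamma m}{4W}.
\]
Hence $m<16W^2(\ln|\Phi|)/\gamma^2$, contrary to the hypothesis. So the mistake bound is less than $m$, and Theorem~\ref{thm:idc} applies.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Throughout this section $\alpha\in(0,1)$ is a fixed rational number, and implied constants may depend on it. We will prove Theorem~\ref{thm:experts} with error $3\alpha$. This is enough, since $\alpha$ can be taken arbitrarily small.

\subsection{Counting Leaders}

Fix a neighborhood system on a set $R$ with $|R|\le K$. Let $V$ be drawn from a $(\rho,K^{-2})$-regular distribution $\nu$ with $\nu(\emptyset)\ge\alpha$. For $L\subseteq R$ and $a\in R$ define
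\[
\lambda_r(L)=\sum_{b\in L}\E Y_b^r,\qquad \omega_r(a)=\Pr[V\cap N_r(a)\ne\emptyset].
\]
The first quantity is nonincreasing in $r$ and the second is nondecreasing. The assumption on $\nu(\emptyset)$ is used in only one way: if a function $Z$ of $V$ vanishes when $V=\emptyset$, then
\begin{equation}\label{eq:var}
\Var Z\ge\alpha(\E Z)^2 .
\end{equation}

The first lemma says that few well separated neighborhoods can be likely to meet $V$.

\begin{lemma}\label{lem:pack}
Let $2r\le\rho$ and $\theta>0$. If $I$ is $2r$-separated and $\omega_r(a)\ge\theta$ for all $a\in I$, then $|I|\le2/(\alpha\theta)$.
\end{lemma}

\begin{proof}
Let $Z$ count the $a\in I$ with $V\cap N_r(a)\neq\emptyset$, and let $z=\E Z\ge\theta|I|$. The complements of these events are cube events. By the tests of type $(r,r,1)$, any two of them have covariance at most $K^{-2}$. So~\eqref{eq:var} gives $\alpha z^2\le z+1$, which implies $z\le2/\alpha$.
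\end{proof}

The second lemma turns a packing bound into a bound on leaders, and gains a factor when the neighborhoods are unlikely to meet $V$.

\begin{lemma}\label{lem:copies}
Suppose that every $r$-separated subset of $L$ has at most $N$ elements, and that $\omega_r(a)\le\theta$ for all $a\in L$, where $\theta>0$. Then $\lambda_r(L)\le4\theta N$.
\end{lemma}

\begin{proof}
Draw $h=\lceil1/(2\theta)\rceil$ independent copies $V_1,\dots,V_h$ of $V$. Call a pair $(i,a)$ with $a\in L$ \emph{good} if $a$ is an $r$-leader of $V_i$ and no other copy meets $N_r(a)$. The second condition is independent of the first and has probability at least $1-(h-1)\theta\ge1/2$. So the expected number of good pairs is at least $h\lambda_r(L)/2\ge\lambda_r(L)/(4\theta)$.

Let $(i,a)$ and $(i',b)$ be distinct good pairs. If $i=i'$, then $a$ and $b$ are distinct leaders of $V_i$. If $i\ne i'$, then $b\in V_{i'}$ and $V_{i'}$ misses $N_r(a)$. In both cases $b\notin N_r(a)$. Hence there are at most $N$ good pairs.
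\end{proof}

The third lemma shows that a set with few $r$-leaders splits into three parts, each with a better bound at a larger radius.

\begin{lemma}\label{lem:split}
Let $4r\le\rho$, $\lambda>0$ and $\mu\ge8/\alpha$. Suppose that $\lambda_r(L)\le\lambda$, and that $\omega_{3r}(a)\le\theta'$ and $\omega_{4r}(a)\le\theta''$ for all $a\in L$. Then $L$ has a partition into sets $L_0,L_1,L_2$ with
\[
\lambda_{2r}(L_0)\le\mu,\qquad
\lambda_{6r}(L_1)\le\frac{4\theta'\lambda^2}{\alpha\mu^2},\qquad
\lambda_{8r}(L_2)\le\frac{4\theta''\lambda}{\alpha\mu}.
\]
\end{lemma}

\begin{proof}
Put $\kappa_1=\alpha\mu^2/(4\lambda)$ and $\kappa_2=\alpha\mu/4$. Start with $L_0=L$ and $L_1=L_2=\emptyset$, and apply the following moves for as long as one is possible.
\begin{enumerate}
\item If $a\in L_0$ and $\lambda_r(N_{3r}(a)\cap L_0)>\kappa_1$, move $N_{3r}(a)\cap L_0$ to $L_1$.
\item If $a\in L_0$ and $\lambda_r(N_{4r}(a)\cap L_0)>\kappa_2$, move $N_{4r}(a)\cap L_0$ to $L_2$.
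\end{enumerate}
There are at most $\lambda/\kappa_1$ moves of the first kind. Any two elements of $N_{3r}(a)$ are related by $\sim_{6r}$. So $N_{3r}(a)$ contains at most one $6r$-leader, and contains none unless it meets $V$. Each move of the first kind therefore adds at most $\theta'$ to $\lambda_{6r}(L_1)$. This proves the bound for $L_1$. The bound for $L_2$ follows in the same way.

For the final $L_0$, let $Z=\sum_{a\in L_0}Y_a^{2r}$ and $z=\E Z$. For distinct $a,b\in L_0$ we bound the covariance of $Y^{2r}_a$ and $Y^{2r}_b$ in four cases.
\begin{itemize}
\item If $b\in N_{2r}(a)$, their product is $0$, so the covariance is at most $0$.
\item If $b\in N_{3r}(a)\setminus N_{2r}(a)$, it is at most $\E[Y_a^rY_b^r]\le\E Y_a^r\,\E Y_b^r+K^{-2}$, by a test of type $(r,r,1)$.
\item If $b\in N_{4r}(a)\setminus N_{3r}(a)$, it is at most $\E[Y_a^{2r}Y_b^r]\le\E Y_a^{2r}\,\E Y_b^r+K^{-2}$, by a test of type $(2r,r,1)$.
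\item If $b\notin N_{4r}(a)$, it is at most $K^{-2}$, by a test of type $(2r,2r,1)$.
\end{itemize}
The variances sum to at most $z$. Since no move is possible, summing first over $b$ and then over $a$ gives
\[
\Var Z\le z+\lambda\kappa_1+z\kappa_2+1 .
\]
If $z>\mu\ge 8/\alpha$, then each of $z+1$, $\lambda\kappa_1$ and $z\kappa_2$ is at most $\alpha z^2/4$. This contradicts~\eqref{eq:var}, so $z\le\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaders}]
Define increasing radii by $(r_0,\dots,r_4)=(16,18,21,24,28)$ and $r_{j+5}=2r_j$. Since $(r_8,\dots,r_{12})=(48,56,64,72,84)$, for every $j$ we have
\begin{equation}\label{eq:radii}
r_{j+5}=2r_j,\qquad r_{j+8}\ge3r_j,\qquad r_{j+10}=4r_j,\qquad r_{j+13}\ge6r_j,\qquad r_{j+15}=8r_j .
\end{equation}
Set
\[
\Lambda_*=(256/\alpha)^{100},\qquad\Lambda_0=\max\{4K,\Lambda_*\},\qquad\Lambda_{j+1}=\Lambda_j^{0.9},\qquad\theta_j=\Lambda_j^{-1.4}.
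\]
Let $J$ be the first index with $\Lambda_J<\Lambda_*$. Then $(10/9)^J=O(\log K)$. Because $(10/9)^{20}>8$, we have $2^{1/5}<(10/9)^{4/3}$, and so $r_{J+14}=O(2^{J/5})=O(\log^{4/3}K)$. Choose $C_0$ so that $r_{J+14}\le\rho$. For $j<J$ we will use $\Lambda_j^{0.01}\ge256/\alpha$, together with the values
\[
0.9^5=0.59049,\qquad 0.9^8>0.4304,\qquad 0.9^{10}>0.3486,\qquad 0.9^{13}>0.2541,\qquad 0.9^{15}>0.2058 .
\]

\emph{Classifying the elements.} For $0\le j\le J+9$, call $a$ \emph{$j$-likely} if $\omega_{r_j}(a)\ge\theta_j$. Let $H_j$ be the set of $a$ for which $j$ is the largest such index. Let $A_0$ be the set of elements that are not $j$-likely for any $j\le J+9$. Then $\lambda_{r_0}(A_0)\le K\le\Lambda_0$.

By Lemma~\ref{lem:pack}, every $r_{j+5}$-separated subset of $H_j$ has at most $2/(\alpha\theta_j)$ elements. If $j<J$, the elements of $H_j$ are not $(j+5)$-likely, so Lemma~\ref{lem:copies} gives
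\begin{equation}\label{eq:H}
\lambda_{r_{j+5}}(H_j)\le\frac{8\theta_{j+5}}{\alpha\theta_j}=\frac8\alpha\Lambda_j^{1.4(1-0.9^5)}\le\frac8\alpha\Lambda_j^{0.58}\le\frac{\Lambda_{j+5}}4 .
\end{equation}

\emph{Moving the elements to larger radii.} We build sets $A_1,\dots,A_{J+14}$, all initially empty. For $j=0,\dots,J-1$ in turn, we add $H_j$ to $A_{j+5}$, split $A_j$ into parts $L_0,L_1,L_2$, and add these parts to $A_{j+5}$, $A_{j+13}$ and $A_{j+15}$ respectively. Thus every $A_i$ with $i\geq 1$ is a union of at most four sets. We show by induction that each of these sets $L$ satisfies $\lambda_{r_i}(L)\le\Lambda_i/4$, so that $\lambda_{r_i}(A_i)\le\Lambda_i$. For the sets $H_j$ this is~\eqref{eq:H}.

Consider step $j$. The set $A_j$ is complete by then, and $\lambda_{r_j}(A_j)\le\Lambda_j$. Each of its elements comes from $A_0$ or from some $H_i$ with $i<j$, so it is neither $(j+8)$-likely nor $(j+10)$-likely. By~\eqref{eq:radii} we may split $A_j$ using Lemma~\ref{lem:split} with
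\[
r=r_j,\qquad\lambda=\Lambda_j,\qquad\mu=\Lambda_{j+5}/4\ge8/\alpha,\qquad\theta'=\theta_{j+8},\qquad\theta''=\theta_{j+10}.
\]
We obtain $\lambda_{r_{j+5}}(L_0)\le\Lambda_{j+5}/4$ and
\begin{align*}
\lambda_{r_{j+13}}(L_1)&\le\frac{64}\alpha\Lambda_j^{2-2\cdot0.9^5-1.4\cdot0.9^8}\le\frac{64}\alpha\Lambda_j^{0.22}\le\frac{\Lambda_{j+13}}4,\\
\lambda_{r_{j+15}}(L_2)&\le\frac{16}\alpha\Lambda_j^{1-0.9^5-1.4\cdot0.9^{10}}\le\frac{16}\alpha\le\frac{\Lambda_{j+15}}4 .
\end{align*}
This completes the induction.

\emph{Conclusion.} At the end, $R$ is covered by $A_J,\dots,A_{J+14}$ and $H_J,\dots,H_{J+9}$. Each of these $A_j$ has $\lambda_\rho(A_j)\le\Lambda_*$. The $\rho$-leaders in each of these $H_j$ are $r_{j+5}$-separated, so they number at most $2/(\alpha\theta_j)\le2\Lambda_*^{1.4}/\alpha$. The theorem follows with $\lambda_*=15\Lambda_*+20\Lambda_*^{1.4}/\alpha$.
\end{proof}

For the rest of the section, fix a constant integer $q\ge2$ with $\lambda_*^q/q!\le\alpha/2$, and set
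\[
\bar r=\lceil C_0\log^{4/3}K\rceil,\qquad\rho=q\bar r,\qquad\tau=\frac{\alpha}{2qK^q}.
\]
From now on, \emph{regular} means $(\rho,\tau)$-regular. Define the truncated inclusion--exclusion sum
\begin{equation}\label{eq:IE}
\IE(V)=\sum_{B\subseteq R,\ |B|<q}(-1)^{|B|}\prod_{b\in B}Y_b^\rho(V).
\end{equation}

\begin{corollary}\label{cor:IE}
Let $|R|\le K$. Then $|\IE(V)-\one[V=\emptyset]|\le K^q$ for every $V\subseteq R$. If $\nu$ is regular and $\nu(\emptyset)\ge\alpha$, then $\E_{V\sim\nu}|\IE(V)-\one[V=\emptyset]|\le\alpha$.
\end{corollary}

\begin{proof}
Let $Z$ be the number of $\rho$-leaders. Then $\IE(V)=\sum_{i<q}(-1)^i\binom Zi$. This equals $1$ if $Z=0$, and $(-1)^{q-1}\binom{Z-1}{q-1}$ otherwise. So the error is at most $\binom Zq\le K^q$.

A set $\{b_1,\dots,b_q\}$ can consist of $\rho$-leaders only if it is $\rho$-separated. For such a set and $2\le i\le q$, the event that $b_1,\dots,b_{i-1}$ are all $\bar r$-leaders is either empty or a cube event. Tests of type $(\bar r,\bar r,i-1)$ let us remove one factor at a time, and we get
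\[
\E\prod_{i=1}^qY^\rho_{b_i}\le\E\prod_{i=1}^qY^{\bar r}_{b_i}\le\prod_{i=1}^q\E Y^{\bar r}_{b_i}+q\tau .
\]
Sum over these sets and apply Theorem~\ref{thm:leaders} at radius $\bar r$. The result is $\E\binom Zq\le\lambda_*^q/q!+K^qq\tau\le\alpha$.
\end{proof}

\subsection{Reducing Width and Frequency}

We now begin the proof of Theorem~\ref{thm:experts}. Recall that $K=\min\{k,G\}$. Define
\[
\sigma=\frac{\alpha\tau}{2\rho^3},\qquad
\Theta=\left\lceil\frac{2000\rho K^2G}{\sigma^3}\right\rceil,\qquad
w_r=\Theta^{2r-2},\qquad
\Delta=\frac{mKG}u,\qquad
\Delta_r=\frac{3K\Delta}{w_r}.
\]
Since $2\le K\le G$, we have $\Theta=G^{O(1)}$. Also $\rho=O(\log^{4/3}K)$. So we can choose $C_1$ such that
\begin{equation}\label{eq:W}
W\ge(K\Theta^{2\rho})^q .
\end{equation}
The hypothesis $uW\le m\le u^2$ then gives $\Theta^{2\rho}\le u$, and $\Delta_r\ge1$ for all $r\le\rho$.

Fix $T\subseteq[u]$ and sets $S_1,\dots,S_m$ of size at most $k$. We call the indices $t\in[m]$ \emph{rounds}. We will write an advice string piece by piece, and it may depend on $T$ and on the whole sequence. A quantity indexed by $t$ is \emph{available} if a fixed algorithm computes it from $S_1,\dots,S_t$ and the advice written so far.

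\begin{lemma}\label{lem:reduce}
With advice consisting of one subset of $[m]$ and two subsets of $[u]$, each of size at most $u/G$, we can make available bits $c_t$ and sets $R_t\subseteq S_t$ such that
\begin{enumerate}[(i)]
\item $f_T(S_t)=c_tf_T(R_t)$ for all $t$,
\item $|R_t|\le K$ for all $t$, and
\item every element of $[u]$ lies in at most $\Delta$ of the sets $R_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Keep a set $O$ of elements known to lie outside $T$, initially empty. In round $t$ let $S'_t=S_t\setminus O$. Call the round \emph{wide} if $|S'_t|>K$, which can happen only if $K=G$. The advice lists the wide rounds in which $S_t\cap T=\emptyset$. In such a round we put $c_t=1$ and $R_t=\emptyset$, and add $S_t$ to $O$. In the other wide rounds we put $c_t=0$ and $R_t=\emptyset$. Each listed round adds more than $G$ elements to $O$, so at most $u/G$ rounds are listed.

Let $X$ be the set of elements that lie in $S'_t$ for more than $\Delta$ rounds $t$ that are not wide. Then $|X|\le mK/\Delta=u/G$. The advice contains $X$ and $X\cap T$. In a round that is not wide, we put $R_t=S'_t\setminus X$ and $c_t=\one[S'_t\cap X\cap T=\emptyset]$.
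\end{proof}

Next we define neighborhoods from the sets $R_t$. Let $\mathrm{co}_t(a,b)$ be the number of $t'\le t$ with $a,b\in R_{t'}$. For $a,b\in[u]$, declare $a\sim_r^tb$ if at least one of the following holds:
\begin{itemize}
\item $a=b$;
\item $\mathrm{co}_t(a,b)\ge\Delta_r$;
\item $r\ge2$, and some element is related to both $a$ and $b$ by $\sim^t_{\lfloor r/2\rfloor}$.
\end{itemize}
By induction on $r$, these relations grow with both $r$ and $t$. So for each $t$ they form a neighborhood system on $[u]$, and this system is available. We write $N_r^t(a)$ for its neighborhoods. Its restriction to $R_t$ is a neighborhood system on $R_t$. Tests, regularity and leaders in round $t$ refer to this restriction, and $\IE_t$ denotes the corresponding function~\eqref{eq:IE}.

\begin{lemma}\label{lem:size}
$|N_r^t(a)|\le w_r$ for all $a$, $r$ and $t$.
\end{lemma}

\begin{proof}
For $r=1$ we have $\Delta_1>\Delta$, so $N_1^t(a)=\{a\}$. Let $r\ge2$. Since $\sum_b\mathrm{co}_t(a,b)\le K\Delta$, the second rule contributes at most $w_r/3$ elements. By induction, the third contributes at most $w_{\lfloor r/2\rfloor}^2\le w_r/\Theta^2$. Finally, $1+w_r/3+w_r/\Theta^2\le w_r$.
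\end{proof}

\subsection{Predicting Correlations between Distant Elements}

If $F$ is a function on subsets of $R_t$ and $X\subseteq[u]$, we abbreviate $F(X\cap R_t)$ to $F(X)$. The next lemma concerns two sequences of functions of distant neighborhoods. It says that if they are correlated at $T$, then a little advice lets us predict one of them.

\begin{lemma}\label{lem:predict}
Fix a type $(r,s,p)$ with $r+ps\le\rho$, and a set $I\subseteq[m]$. Suppose that the type and the bits $\one[t\in I]$ are available, and that so are the following objects for each $t\in I$:
\begin{itemize}
\item an element $a_t\in R_t$, and a set $B_t\subseteq R_t\setminus N^t_{r+ps}(a_t)$ of size $p$;
\item a function $F_t\colon2^{R_t}\to[-1,1]$ that depends only on the elements of $N_r^t(a_t)$;
\item a function $F'_t\colon2^{R_t}\to[-1,1]$ that depends only on the elements of $\bigcup_{b\in B_t}N^t_s(b)$.
\end{itemize}
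Suppose also that $\sum_{t\in I}F_t(T)F'_t(T)\ge\sigma m$. Then, by adding to the advice two subsets of $[u]$ of size at most $8u/(\sigma\Theta)$ each, we can make available numbers $h_t\in[-1,1]$ with
\[
\sum_{t\in I}h_tF'_t(T)\ge\sigma m/2 .
\]
\end{lemma}

\begin{proof}
The advice is a set $P\subseteq[u]$, to be chosen below, and the set $T_P=T\cap\bigcup_{b\in P}N_s^m(b)$. Call a round $t\in I$ \emph{visible} if $B_t\subseteq P$. In a visible round $F'_t(T)=F'_t(T_P)$, so this value is available. Put
\[
z=p\Delta_{r+ps}\ge1,\qquad\eta=\frac\sigma{56z},\qquad g_t(X)=F_t(X)F'_t(T).
\]

For $t\in I$, let $\mu_t^P$ be the distribution on sets $X\subseteq N_r^m(a_t)$ with
\begin{equation}\label{eq:local}
\mu_t^P(X)\ \propto\prod_{\substack{t'<t\text{ visible}\\ a_{t'}=a_t}}\big(1+\eta g_{t'}(X)\big).
\end{equation}
Define $h_t=\E_{X\sim\mu^P_t}F_t(X)$. Both $F_t$ and the product in~\eqref{eq:local} depend only on $X\cap N_r^t(a_t)$. So $h_t$ can be computed by summing over the subsets of $N^t_r(a_t)$, and it is available. Write
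\[
\bar g_t(P)=\E_{X\sim\mu_t^P}\,g_t(X)=h_tF'_t(T).
\]

For each $a\in[u]$, apply Fact~\ref{fact:mw} to the visible rounds with $a_t=a$, comparing with $x=T\cap N_r^m(a)$. By Lemma~\ref{lem:size}, $\ln|\Omega|\le w_r$. Summing over $a$, we get for every $P$
\begin{equation}\label{eq:regret}
\sum_{t\in I}\one[B_t\subseteq P]\,\big(g_t(T)-\bar g_t(P)-\eta\big)\le\frac{uw_r}\eta .
\end{equation}

Now let $P$ contain each element of $[u]$ independently with probability $\pi=\Theta^{1-2s}$. The objects in the statement of the lemma do not depend on $P$. The event $B_t\subseteq P$ has probability $\pi^p$, and the conditional law of $P$ given this event is the law of $P\cup B_t$. Taking expectations in~\eqref{eq:regret} and dividing by $\pi^p$ gives
\begin{equation}\label{eq:regret2}
\sum_{t\in I}\big(g_t(T)-\E\,\bar g_t(P\cup B_t)\big)\le\frac{uw_r}{\eta\pi^p}+\eta m .
\end{equation}

We next compare $\bar g_t(P\cup B_t)$ with $\bar g_t(P)$. Adding $B_t$ to $P$ adds a factor to~\eqref{eq:local} only for rounds $t'<t$ with $a_{t'}=a_t$ and $B_{t'}\cap B_t\ne\emptyset$. In such a round, $R_{t'}$ contains both $a_t$ and some $b\in B_t$. Every $b\in B_t$ lies outside $N^t_{r+ps}(a_t)$, so $\mathrm{co}_t(a_t,b)<\Delta_{r+ps}$. Hence at most $z$ factors are added, and each lies in $[e^{-2\eta},e^\eta]$. It follows that $\mu_t^{P\cup B_t}\ge e^{-3\eta z}\mu_t^P$ pointwise. The total variation distance between the two distributions is therefore at most $3\eta z$, and
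\[
|\bar g_t(P\cup B_t)-\bar g_t(P)|\le6\eta z .
\]
Combine this with~\eqref{eq:regret2}, and use $\pi^pw_{r+ps}=\Theta^pw_r$ and $u\Delta=mKG$:
\[
\sum_{t\in I}\big(g_t(T)-\E\,\bar g_t(P)\big)\le\frac{uw_r}{\eta\pi^p}+7\eta zm
=\frac{168\,pK^2G}{\sigma\Theta^p}\,m+\frac{\sigma m}8\le\frac{\sigma m}4 .
\]
The last step uses $p\le\rho$ and the definition of $\Theta$.

So $\sum_{t\in I}\bar g_t(P)$ has expectation at least $3\sigma m/4$. It never exceeds $m$, so it is at least $\sigma m/2$ with probability at least $\sigma/4$. By Markov's inequality, $|P|>8\pi u/\sigma$ with probability at most $\sigma/8$. Fix a set $P$ for which the sum is at least $\sigma m/2$ and $|P|\le8\pi u/\sigma$. Both $P$ and $T_P$ have size at most $|P|w_s\le8u/(\sigma\Theta)$.
\end{proof}

\subsection{Constructing the Forecasts}

We can now identify, using advice, a set of rounds on which $\IE_t$ is accurate on average and outside of which the answer is usually $0$.

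\begin{lemma}\label{lem:forecast}
With $O(u\log u/G)$ further bits of advice we can make available bits $\chi_t$ such that
\[
\sum_{t=1}^m\big|\chi_t\IE_t(T)-f_T(R_t)\big|\le3\alpha m .
\]
\end{lemma}

\begin{proof}
We proceed in stages. At each stage we have, for every round $t$, an available distribution $\nu_t$ with full support on the subsets of $R_t$. This is the \emph{forecast} for round $t$. Initially every forecast is uniform. Given the forecasts, let $\chi_t=1$ if $\nu_t$ is regular and $\nu_t(\emptyset)\ge\alpha$, and let $\chi_t=0$ otherwise. Define
\[
e_t(V)=\big|\chi_t\IE_t(V)-\one[V=\emptyset]\big|\in[0,K^q].
\]
If $\sum_te_t(T)\le3\alpha m$, we stop. Otherwise we claim that a little more advice makes available functions $\psi_t\colon2^{R_t}\to[-1,1]$ with
\begin{equation}\label{eq:adv}
\sum_{t=1}^m\big(\psi_t(T)-\E_{\nu_t}\psi_t\big)\ge\sigma m/2 .
\end{equation}
The advice records which of the following cases applies.

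\emph{Case 1: at most $\alpha m$ forecasts are irregular.} If $\nu_t$ is regular, then $\E_{\nu_t}e_t\le\alpha$. Indeed, when $\chi_t=1$ this is Corollary~\ref{cor:IE}, and when $\chi_t=0$ the expectation is $\nu_t(\emptyset)<\alpha$. If $\nu_t$ is irregular, then $e_t\le1$. So $\sum_t\E_{\nu_t}e_t\le2\alpha m$. With $\psi_t=e_t/K^q$, the sum in~\eqref{eq:adv} is at least $\alpha m/K^q\ge\sigma m/2$.

\emph{Case 2: more than $\alpha m$ forecasts are irregular.} In each irregular round, select the first violated test in a fixed order. There are at most $\rho^3$ types, so some type $(r,s,p)$ is selected in a set $I$ of at least $\alpha m/\rho^3$ rounds. The advice names this type, which makes $\one[t\in I]$ available. For $t\in I$ let $(a_t,B_t,E_t,E'_t)$ be the selected test, and put
\[
F_t=\pm\big(\one_{E_t}-\nu_t(E_t)\big),\qquad F'_t=\one_{E'_t}-\nu_t(E'_t),
\]
with the sign chosen so that $\E_{\nu_t}[F_tF'_t]>\tau$. Then
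\[
\sum_{t\in I}\E_{\nu_t}[F_tF'_t]\ge\frac{\alpha\tau m}{\rho^3}=2\sigma m .
\]
Let $\psi_t=0$ for $t\notin I$. For $t\in I$ there are two subcases.
\begin{enumerate}[(a)]
\item If $\sum_{t\in I}F_t(T)F'_t(T)<\sigma m$, let $\psi_t=-F_tF'_t$. The sum in~\eqref{eq:adv} is then at least $\sigma m$.
\item Otherwise apply Lemma~\ref{lem:predict}, and let $\psi_t=h_tF'_t$. Then $\E_{\nu_t}\psi_t=0$ for all $t$, and $\sum_t\psi_t(T)\ge\sigma m/2$.
\end{enumerate}
This proves the claim.

For the next stage, replace each $\nu_t$ by the distribution proportional to $\nu_t\cdot(1+\sigma\psi_t/4)$. The new forecasts are available. Consider the potential $\sum_t\ln(1/\nu_t(T\cap R_t))$. It is nonnegative, and initially it is at most $mK$. Apply Fact~\ref{fact:mw} in each round with $N=1$ and $\eta=\sigma/4$. By~\eqref{eq:adv}, the potential drops by at least
\[
\frac\sigma4\cdot\frac{\sigma m}2-\frac{\sigma^2m}{16}=\frac{\sigma^2m}{16}.
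\]
So we stop after at most $16K/\sigma^2\le\Theta$ updates.

The sets written by Lemma~\ref{lem:predict} have total size at most
\[
\frac{16K}{\sigma^2}\cdot\frac{16u}{\sigma\Theta}\le\frac uG .
\]
Apart from these sets, each stage needs $O(\log u)$ bits. Since $\Theta\le u/\Theta\le u/G$, the advice has $O(u\log u/G)$ bits in all.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
Let $M=\Theta^{2\rho}\le u$, and fix a partition of $[u]$ into $M$ blocks of size at most $2u/M$. For a set $\cB$ of fewer than $q$ blocks, let $\IE_{t,\cB}$ be the sum of those terms of $\IE_t$ whose index set $B$ meets exactly the blocks in $\cB$. There are at most $M^q$ choices of $\cB$. We have $\IE_t=\sum_\cB\IE_{t,\cB}$ and $|\IE_{t,\cB}|\le K^q$.

Let $T_\cB$ be the intersection of $T$ with the union of the sets $N_\rho^m(b)$, over all $b$ in the blocks of $\cB$. Then $\IE_{t,\cB}(T)=\IE_{t,\cB}(T_\cB)$ for all $t$. By Lemma~\ref{lem:size},
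\[
|T_\cB|\le q\cdot\frac{2u}M\cdot w_\rho=\frac{2qu}{\Theta^2}\le\frac uG .
\]

\emph{The experts.} A full advice string consists of the advice of Lemmas~\ref{lem:reduce} and~\ref{lem:forecast}, a set $\cB$ of fewer than $q$ blocks, and a set $T'\subseteq[u]$ of size at most $u/G$. It has $O(u\log u/G)$ bits. The family $\Phi$ contains the zero expert, and one expert for every string of this format that describes at most $\Theta$ updates of the forecasts. On input $S_1,\dots,S_t$, the expert runs the computations above with its own string and outputs
\[
c_t\,\chi_t\,\IE_{t,\cB}(T')/K^q\in[-1,1].
\]
If some element lies in more than $\Delta$ of the sets $R_1,\dots,R_t$ that it has computed, it outputs $0$ instead. So Lemma~\ref{lem:size} holds whenever the expert uses the neighborhoods. The family does not depend on $T$ or on the sequence, and it satisfies~(i).

\emph{Accuracy.} Given $T$ and the sequence, take the advice of Lemmas~\ref{lem:reduce} and~\ref{lem:forecast}. For each $\cB$, let $\xi$ give probability $K^q/W$ to the expert that has this advice followed by $\cB$ and $T_\cB$. By~\eqref{eq:W} these probabilities sum to at most $1$. Give the remaining probability to the zero expert. Then
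\[
W\cdot\E_{\varphi\sim\xi}\varphi(S_1,\dots,S_t)=c_t\chi_t\IE_t(T).
\]
Since $f_T(S_t)=c_tf_T(R_t)$, Lemma~\ref{lem:forecast} bounds the total error by $3\alpha m$. This gives~(iii).

\emph{Running time.} The sets $R_t$ and the neighborhoods of radius at most $\rho$ are computed in time $\poly(u)$. In each stage and round, the expert goes through $2^{O(K)}\rho^3$ tests, and computes sums over the subsets of $R_t$ and over the subsets of one neighborhood. As $K\le w_\rho$, a stage takes $2^{O(w_\rho)}\poly(u)$ arithmetic operations.

All numbers are rational, and we compute them exactly. Each number in a stage is obtained from those of the previous stage by a bounded number of nested sums, products and quotients, each with at most $2^{O(w_\rho)}\poly(u)$ operands. So bit lengths grow by a factor of at most $2^{O(w_\rho)}\poly(u)$ per stage. The time for one expert is therefore $\exp(O(\Theta w_\rho\log u))$. Since $\Theta w_\rho=M/\Theta\le u/G$, part~(ii) follows.
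\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the theorem with $d^{1/2+\zeta}$ in place of $d^{0.51}$, for any constant $\zeta\in(0,1/2]$. Let $\gamma=1/400$, $\beta=1/100$ and $u=2d$. If $d$ is bounded by a constant, apply Theorem~\ref{thm:reduction} with $W=1$ to the $2^u$ experts $(S_1,\dots,S_t)\mapsto f_T(S_t)$. So assume that $d$ is large.

Let $C_1$ be the constant of Theorem~\ref{thm:experts} for error $\gamma/2$. Put
\[
c'=\frac\zeta{C_1+1},\qquad x=\max\left\{\frac{\log d}{\log^{4/3}k},\ \log^{3/7}d\right\},\qquad G=2^{\lfloor c'x\rfloor}.
\]
Then $\log W\le(C_1+1)c'x\log^{4/3}K=\zeta x\log^{4/3}K$. We claim that $x\log^{4/3}K\le\log d$. If the first term attains the maximum, this holds because $K\le k$. If the second does, then $\log K\le\log G\le x$ and $x^{7/3}=\log d$. Hence $W\le d^\zeta$.

Take $m=uW^2$, so that $uW\le m\le u^2$, and let $\Phi$ be the family from Theorem~\ref{thm:experts}. The quantity $2^{c'x/2}$ grows faster than every power of $\log d$, uniformly in $k$. So for large $d$, both $\ln|\Phi|$ and the natural logarithm of the evaluation time are at most
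\[
O(u\log u/G)\le d\cdot2^{-c'x/2}=\ln\cT(d,k),\qquad\text{where }c=c'/2 .
\]
In particular $\ln|\Phi|\le\gamma^2u/16$ for large $d$, which is the condition $m\ge16W^2(\ln|\Phi|)/\gamma^2$. Since $\sqrt m\le\sqrt2\,d^{1/2+\zeta}$, Theorem~\ref{thm:reduction} completes the proof.
\end{proof}

There are at most $(2d+1)^k$ $k$-way marginals, so Corollary~\ref{cor:offline} follows by taking $\zeta=0.005$. For the second statement of Remark~1, take $G=4^{\lceil\log^{0.42}d\rceil}$ in the same proof. Then $\log W=O(\log^{7/3}G)=O(\log^{0.98}d)$, so $W=d^{o(1)}$.

\section{A Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. It is a limit on the method of counting leaders, and not a lower bound for private algorithms.

The idea is to pass a bit down a tree. Each child on its own is independent of its parent, but the OR of the children usually equals the parent. Each level of the tree doubles the radius needed to see a bit, and roughly squares the number of elements.

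\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $h_0\ge2$. Take a rooted tree with all leaves at depth $h_0$. It has $n_i$ nodes at depth $i$, where $n_0=1$, and each node at depth $i<h_0$ has $A_i=2^{i+2}n_i$ children. By induction, $\log n_i=3\cdot2^i-i-3$. So $2^i\le\log n_i\le3\cdot2^i$ for $i\ge1$. Let $R$ be the set of leaves and $K=n_{h_0}$. Declare $a\sim_rb$ if $a$ and $b$ lie below a common node of height at most $\log r$, where leaves have height $0$. These are nested equivalence relations, so they form a neighborhood system.

Label the root $0$, and label the other nodes from the top down, using independent randomness at each node. Consider a node at depth $i<h_0$.
\begin{itemize}
\item If its label is $1$, one uniformly random child is labeled $1$ and the others are labeled $0$.
\item If its label is $0$, then with probability $1/A_i$ all children are labeled $1$, and otherwise all are labeled $0$.
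\end{itemize}
In both cases each child is labeled $1$ with probability $1/A_i$. Let $V$ be the set of leaves labeled $1$, and let $\nu$ be its law. By a union bound, $\nu(\emptyset)\ge1-\sum_in_i/A_i\ge1/2$.

\emph{Regularity.} Give the set of leaves below a node of height $h$ the \emph{cost} $2^h$. Let $v$ be a node of height $H$, and let $X$ be a union of such sets below $v$, of total cost less than $2^H$. We claim that the law of $V\cap X$ is the same for both labels of $v$.

If $H=0$, then $X$ is empty. If $H\ge1$, each of the sets lies below a child of $v$, and at most one child receives total cost $2^{H-1}$ or more. Given the labels of the children, the parts of $V\cap X$ below different children are independent, and the law of each part is determined by the label of its child. By induction, only the exceptional child, if there is one, has a label that affects this law. The label of that child has the same distribution for both labels of $v$. This proves the claim.

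Now take a test $(a,B,E,E')$ of type $(r,s,p)$, and let $H=\lfloor\log(r+ps)\rfloor$. Since $B$ is nonempty, $H<h_0$. The set $N_r(a)$ has cost at most $r$ and lies below one node of height $H$. The sets $N_s(b)$, $b\in B$, have total cost at most $ps$ and lie below other nodes of height $H$. So $E$ and $E'$ are independent given the labels at height $H$. As $r+ps<2^{H+1}$, either $r<2^H$ or $ps<2^H$. By the claim, one of the two events has a conditional probability that does not depend on these labels. Hence $E$ and $E'$ are independent.

\emph{Leaders.} Let $r<(\log K)/6\le2^{h_0-1}$ and $h=\lfloor\log r\rfloor$. The nodes of height $h$ are at depth $i=h_0-h\ge2$. A node labeled $1$ has a leaf labeled $1$ below it, so each such node of height $h$ contributes an $r$-leader. The expected number of these nodes is $n_i/A_{i-1}=n_{i-1}$, and
\[
\log n_{i-1}\ge2^{h_0-h-1}\ge\frac{2^{h_0}}{2r}\ge\frac{\log K}{6r}.\qedhere
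\]
\end{proof}

\section{Discussion}

We have shown that on databases of size about $d^{0.51}\log|\cQ|$, adaptively chosen $k$-way marginals can be answered privately in time $\exp(d^{1-\Omega(1/\log^{4/3}k)})$, and marginals of any width in time $\exp(d/2^{\Omega(\log^{3/7}d)})$.

\paragraph{Practical Considerations.}
The constants $\lambda_*$ and $q$ are large powers of $1/\alpha$, and we have not tried to reduce them. The algorithm is not practical. Its point is that the $\sqrt k$ in~\eqref{eq:old} comes from the polynomial representation and not from the release problem.

\paragraph{Relationship with the Question of~\cite{CTUW14}.}
Chandrasekaran et al.\ asked whether some set of features other than the low-degree monomials does better. Theorem~\ref{thm:experts} gives a positive answer when the features may depend on past queries and the error is averaged over the sequence, which is all that private release requires. It does not settle the question for a fixed set of features and pointwise error.

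\paragraph{Future Directions.}
We do not obtain time $\exp(d^{1-c})$ with $c>0$ independent of $k$, and we do not know whether this is possible. Theorem~\ref{thm:lower} shows that it cannot come from a sharper form of Theorem~\ref{thm:leaders} alone. A more modest question is whether Theorem~\ref{thm:leaders} holds with $\rho=O(\log K)$. By the same proof, that would give the running times $\exp(d^{1-\Omega(1/\log k)})$ and $\exp(d/2^{\Omega(\sqrt{\log d})})$.

\end{document}
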